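\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Price of Learning the Metric in High-Dimensional Online Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what the gradient outer product matrix $G$ of the regression function is worth to an online learner, and what it costs to learn it. Instances come from an unknown strongly log-concave distribution on $\R^d$. Our bounds are tight for every spectrum with $\tr G\le 1$, up to constants that depend on neither the spectrum nor $d$. When $G$ is known, the minimax regret after $T$ rounds is governed by an explicit entropy of the spectrum, and is attained in polynomial time. When $G$ is unknown, the minimax regret gains the term $d\ln\det(I+TG/d)$, and a single parameter-free algorithm attains it. In high dimension, learners that make polynomially many statistical queries draw no benefit from the decay of the spectrum: every spectrum of unit trace forces on them a regret of order $T\ln d/\ln T$, which is achieved without learning any metric.
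\end{abstract}

\section{Introduction}
In online regression a learner receives instances $x_1,x_2,\ldots\in\R^d$ one at a time. For each of them it commits to a prediction $\hat y_t\in[0,1]$, and only then sees the label $y_t\in[0,1]$. When the examples are i.i.d.\ with regression function $f_0$, the learner is judged by its regret
\begin{equation}
R_T=\sum_{t=1}^T\Big((\hat y_t-y_t)^2-\big(f_0(x_t)-y_t\big)^2\Big).
\end{equation}
If $f_0$ is only known to be Lipschitz, the regret suffers from the curse of dimensionality. Kuzborskij and Cesa-Bianchi~\cite{KC} proposed to soften the curse by learning, while predicting, the Mahalanobis metric defined by
\[
G=\E\big[\nabla f_0(X)\nabla f_0(X)^\top\big].
\]
They proved a regret bound of order $T^{k/(1+k)}$, where $k$ is an effective rank of $G$ inflated by the error in estimating $G$. That error decays at a rate that deteriorates with $d$. The constants depend on $d$, on the smallest eigenvalue and the eigengaps of $G$, and on suprema of directional derivatives. The bound therefore says little when $T\ll 2^d$, which is where a metric is most needed.

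Three questions remain. How small can the regret be if $G$ is given? How much is lost by having to learn $G$? Can this be done efficiently? We answer them for every spectrum $\mu_1\ge\dots\ge\mu_d$ of $G$, with constants independent of $d$. In this introduction the instance distribution is strongly log-concave and $\tr G\le1$. Nothing else is assumed about the size of the derivatives of $f_0$.

When $G$ is given, we prove that the minimax expected regret is of order
\begin{equation}\label{eq:known}
\Psi_T(G)=\inf_{r>0}\big\{Tr+e^{H_G(r)}\big\}+\ln T .
\end{equation}
Here $H_G(r)$ is an explicit function of the eigenvalues, which we call the \emph{spectral entropy} (Definition~\ref{def:H}). Roughly, a tail of the spectrum of total mass $r$ is discarded. Each remaining eigenvalue contributes $\frac12\ln(\mu_j/r)$ if it is well above $r$, and $(\mu_j/r)\ln(r/\mu_j)$ if it is well below $r$. The first kind of term counts the ellipsoids in a packing. The second kind counts monomials of low weighted degree, and is invisible when $d$ is treated as a constant. For $d\ge\ln T$, substitution in~\eqref{eq:known} gives the following orders.
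\begin{center}
\begin{tabular}{ll}
\toprule
Spectrum & $\Psi_T(G)$\\
\midrule
$k$ eigenvalues equal to $1/k$, with $k$ fixed & $(T\ln T)^{k/(k+2)}$\\
$\mu_j\propto e^{-j}$ & $Te^{-2\sqrt{\ln T}}$\\
$\mu_j\propto j^{-a}$, with $a>1$ fixed & $T/(\ln T)^a$\\
$k$ eigenvalues equal to $1/k$, with $2\le k\le T\le e^{\sqrt k}$ & $T\ln k/\ln T$\\
\bottomrule
\end{tabular}
\end{center}

When $G$ is not given, we prove that the minimax expected regret is of order
\begin{equation}\label{eq:unknown}
\Psi_T(G)+d\,\ln\det\Big(I+\frac Td\,G\Big).
\end{equation}
The upper bound is attained by one algorithm that knows neither $G$, nor $T$, nor the instance distribution. The lower bound holds even if the learner knows the eigenvalues and knows that the instances are Gaussian. Thus the second term in~\eqref{eq:unknown} is the statistical price of learning the metric. It is the only place where the ambient dimension enters, and it involves no eigengap.

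The computational price is far higher. Let $T\ge d$ be polynomial in $d$, or moderately larger. For \emph{every} spectrum of unit trace, we prove that a learner making polynomially many statistical queries has worst-case regret at least of order
\begin{equation}\label{eq:efficient}
T\,\frac{\ln d}{\ln T}.
\end{equation}
Ordinary polynomial regression, which uses no metric, attains~\eqref{eq:efficient}. For such learners a spectrum of rank one is as hard as a flat one.

The proof of~\eqref{eq:known} rests on an inequality for approximation by polynomials in which each direction has its own degree weight. We apply it inside the cells of a soft partition of the leading eigenspace. For~\eqref{eq:unknown} we show that the resulting algorithm tolerates a wrong matrix, and aggregate over quantized matrices. The matching lower bounds use random trigonometric sums that are even in every coordinate, which forces $G$ to be diagonal. For~\eqref{eq:efficient} we construct a bounded function with prescribed directional energies and no low-degree component, and rotate it at random.

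\section{Related works}
The algorithm of~\cite{KC} extends the sphere packing method of~\cite{HM}. Its fixed-metric bound holds for arbitrary sequences, and its learned-metric bound holds with high probability for i.i.d.\ data. All our bounds are for i.i.d.\ data and hold in expectation. For adversarial data and a fixed function class, minimax rates are studied in~\cite{RS,GG}.

Gradient outer products are a standard tool for finding the relevant subspace of a multi-index model~\cite{HJPS,DJS,TWKS,YXKH,ZDDF} and for feature learning~\cite{RBPB}. Guarantees in this literature mostly concern matrices of exactly low rank, or treat $d$ as fixed. The active subspace method~\cite{CDW} allows a general spectrum, and pays the sum of the discarded eigenvalues. Aggregation over a net of unknown directions is used in~\cite{GL,BB}. We know of no earlier result that gives the minimax regret or risk for a general spectrum of $G$ with dimension-free constants.

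The closest work in high dimension is that of Bizeul and Klartag~\cite{BK}. They obtain the risk $\ln d/\ln T$ for Lipschitz functions under isotropic log-concave distributions for which polynomials approximate at the Gaussian rate. They later announced that this rate holds for all strongly log-concave distributions; see~\cite{Jack} for the sharp inequality and~\cite[Appendix~H]{Score} for a semigroup proof. Lemma~\ref{lem:jackson} is an anisotropic version with a non-sharp constant. Its proof follows the same route, and adapts the log-convexity argument of Klartag and Putterman~\cite{KP}. Weighted Hermite expansions and spectral minimax bounds also appear in operator learning~\cite{AGM,AMP,Liu}. There the anisotropy comes from the input distribution. Here it belongs to the unknown function, and only the labels can reveal it.

Statistical queries were introduced in~\cite{Kearns}. Lower bounds for functions of a hidden direction or subspace appear in~\cite{SVWX,DKS,DKPZ}, and we use their correlation argument. What is new in~\eqref{eq:efficient} is that it is tight for every spectrum.

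\paragraph{Preliminaries and notation.}
The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. We write $\gamma$ for the standard Gaussian measure, $\xi$ for a standard Gaussian variable or vector, $|\cdot|$ for the Euclidean norm, and $A_+$ for the positive part of a symmetric matrix. A distribution is \emph{strongly log-concave} if its density with respect to $\gamma$ is log-concave.

\begin{assumption}\label{ass}
The examples are i.i.d.\ copies of $(X,Y)\in\R^d\times[0,1]$, and:
\begin{enumerate}
\item The function $f_0(x)=\E[Y\mid X=x]$ is locally Lipschitz from $\R^d$ to $[0,1]$, and $G$ is finite.
\item The law $P$ of $X$ satisfies $\kappa^{-1}\nu\le P\le\kappa\nu$ for some $\kappa\ge1$ and some strongly log-concave $\nu$ whose mean has norm at most $1$.
\end{enumerate}
\end{assumption}
The learner knows neither $\nu$ nor $\kappa$. Every log-concave density on the unit ball qualifies, with $\kappa=\sqrt e$. So does every density on the ball that is bounded above and below, as in~\cite{KC}, with $\kappa$ depending on those bounds.

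Throughout, $M$ is a positive semidefinite matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let
\[
h(y)=\ln(1+y)+y\ln(1+1/y)
\]
be the entropy of the geometric distribution with mean $y$. Note that $\ln(1+y)\le h(y)\le1+\ln(1+y)$ and $h'(y)=\ln(1+1/y)\ge1/(1+y)$.

\begin{definition}[Spectral Entropy]\label{def:H}
For $r>0$ let $q_j=\lambda_j/r$ and $\ell=\max\{0,\ln(1/r)\}$. Let $J=J(r)$ be the least integer $J\ge0$ such that $\sum_{j>J}\lambda_j\le r$. Define
\[
H_M(r,\rho)=\frac{\ell}{\rho}+\sum_{j\le J}h\big(\min\{q_j,\sqrt{\rho q_j}\}\big),
\qquad H_M(r)=\inf_{\rho\ge1}H_M(r,\rho).
\]
Define $\Psi_T(M)$ as in~\eqref{eq:known}, and let $\Gamma_T(M)=d\ln\det(I+TM/d)$.
\end{definition}
The parameter $\rho$ accounts for the tails of the instance distribution. The function $H_M$ is nonincreasing. If $K\ge1$ and each eigenvalue of $M'$ is at most $K$ times the corresponding eigenvalue of $M$, then $H_{M'}(Kr)\le H_M(r)$, and so
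\begin{equation}\label{eq:mono}
\Psi_T(M')\le K\,\Psi_T(M).
\end{equation}

We use three standard facts; see~\cite{BL,BGL}. If a density is $e^{-x^\top Ax/2}$ times a log-concave function, with $A\succ0$, then $\operatorname{Var}f\le\E[\nabla f^\top A^{-1}\nabla f]$ (Brascamp--Lieb). Under a strongly log-concave law, a $1$-Lipschitz function exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. A polynomial $p$ of degree at most $m$ satisfies $\|p\|_{L^4(\gamma)}\le3^{m/2}\|p\|_{L^2(\gamma)}$ (hypercontractivity).

\section{Online nonparametric learning with cells and polynomials}\label{sec:fixed}
Here the learner is given a matrix $M$, and we use coordinates in its eigenbasis. For each accuracy $r>0$ we build a linear space $\sV(r)$ of functions. Choose $\rho\ge1$ with $H_M(r,\rho)\le H_M(r)+1$, and let $s\le J$ be the number of indices with $q_j>\rho$.

The first $s$ directions are divided into soft cells,
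\[
\psi_z(x)=\prod_{j\le s}\Pr\Big(\big|\sqrt{q_j}\,x_j+\xi-z_j\big|\le\tfrac12\Big),
\qquad
\sZ=\Big\{z\in\mathbb Z^s:\sum_{j\le s}\frac{z_j^2}{q_j}\le25(s+\ell)\Big\}.
\]
Note that $\sum_{z\in\mathbb Z^s}\psi_z=1$. If $s=0$ there is one cell, with $\psi\equiv1$.

Each cell carries a polynomial. Let $a_j=1$ for $j\le s$ and $a_j=q_j$ for $s<j\le J$, and put
\[
w_j=\ln(1+1/a_j),\qquad D=\sum_{j\le J}a_jw_j,\qquad
\Lambda=\Big\{\alpha\in\mathbb N^J:\sum_{j\le J}\alpha_jw_j<D\Big\},
\]
where $\mathbb N$ includes $0$. If $J=0$ we take $D=1$, and the only monomial is the constant. Finally,
\[
\sV(r)=\operatorname{span}\{\psi_z(x)\,x^\alpha:z\in\sZ,\ \alpha\in\Lambda\}.
\]
Let $k(r)$ be the number of eigenvalues larger than $r$. Set $N(r)=\exp(H_M(r)+5k(r)+1)$ if $J(r)\ge1$, and $N(r)=1$ otherwise. Algorithm~\ref{alg} runs the Forster--Warmuth variant of least squares~\cite{FW} in the space $\sV(r)$, with $r$ depending on the round.

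\begin{algorithm}[t]
\caption{Online regression with a given matrix}\label{alg}
\begin{algorithmic}[1]
\Require Positive semidefinite matrix $M$.
\For{$t=1,2,\ldots$}
\State $r_t\gets$ least $r\in\{1/t,2/t,4/t,\ldots\}$ with $N(r)\le tr$ \Comment{Update accuracy}
\State Observe $x_t$
\State $\Pi\gets$ orthogonal projection of $\R^t$ onto $\{(F(x_1),\dots,F(x_t)):F\in\sV(r_t)\}$
\State Predict $(1-\Pi_{tt})\sum_{i<t}\Pi_{ti}\,y_i$, clipped to $[0,1]$
\State Observe $y_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret with a Given Matrix]\label{thm:fixed}
Under Assumption~\ref{ass}, for every $M\succeq0$ and $T\ge1$, Algorithm~\ref{alg} satisfies
\[
\E R_T\le C\kappa^2\Big(\Psi_T(M)+T\tr(G-M)_+\Big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:fixed}, and uses four lemmas. The first lets us give each direction its own weight, even though the coordinates are dependent.

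\begin{lemma}[Anisotropic polynomial approximation]\label{lem:jackson}
Let $\nu$ be strongly log-concave, $w\in(0,\infty)^d$ and $D>0$. For every bounded locally Lipschitz $f$ there is $p\in\operatorname{span}\{x^\alpha:\ip{\alpha,w}<D\}$ such that
\[
\E_\nu(f-p)^2\le\frac4D\sum_{j=1}^dw_j\,\E_\nu(\partial_jf)^2 .
\]
\end{lemma}

\begin{lemma}[Approximation error]\label{lem:approx}
Under Assumption~\ref{ass}, for every $r>0$ some $F\in\sV(r)$ satisfies $\E_P(F-f_0)^2\le13\kappa^2\big(r+\tr(G-M)_+\big)$.
\end{lemma}

\begin{lemma}[Dimension bound]\label{lem:dim}
For all $r>0$ we have $\dim\sV(r)\le N(r)$. Moreover, $N(Kr)\le1+2e^6K^{-1/2}e^{H_M(r)}$ for all $K\ge300^2$.
\end{lemma}

\begin{lemma}[Estimation error, after~\cite{FW}]\label{lem:fw}
If lines 4 and 5 are run with a fixed linear space $\sV$, the expected regret in round $t$ is at most $\inf_{F\in\sV}\E_P(F-f_0)^2+4\dim(\sV)/t$.
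\end{lemma}

When $\tr M\le1$, round $t$ takes $\mathrm{poly}(t,d)$ operations. Indeed, $\dim\sV(r_t)\le tr_t\le2t$. A valid $\rho$ is found by grid search, because it suffices to consider $\rho\le1+2\ell$, and $H_M(r,\rho)$ is $(\ell+d)$-Lipschitz in $\ln\rho$.

\section{Learning without knowing the metric}\label{sec:learn}
Theorem~\ref{thm:fixed} does not require the eigenvectors of $M$ to be close to those of $G$. It only charges for the part of $G$ that exceeds $M$. A coarse description of $G$ is therefore enough. For all integers $i\ge0$ and $0\le k\le d$, and all integer matrices $Z\in\mathbb Z^{d\times k}$, define a candidate matrix and its weight by
\[
M_{i,Z}=2\cdot4^{-i}ZZ^\top,\qquad
\pi_{i,Z}=2^{-i-k-2}\prod_{a,b}\frac1{4(1+Z_{ab}^2)} .
\]
The weights sum to at most one, since $\sum_{z\in\mathbb Z}(1+z^2)^{-1}<4$.

\begin{lemma}[Quantization]\label{lem:quant}
For every $G\succeq0$ and $T\ge1$ there is a candidate $M=M_{i,Z}$ such that $\lambda_j\le C\mu_j$ for all $j$,
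\[
T\tr(G-M)_+\le3\Gamma_T(G),\qquad\text{and}\qquad\ln(1/\pi_{i,Z})\le C\big(1+\ln T+\Gamma_T(G)\big).
\]
\end{lemma}
\begin{proof}
Choose $\eta=2^{-i}$ with $1/(4T)<\eta^2\le1/T$. Let $k$ be the number of eigenvalues $\mu_j>d/T$. Let $B$ have columns $\sqrt{\mu_j}\,u_j$ for $j\le k$, where $u_j$ are the eigenvectors of $G$. Round the entries of $B/\eta$ to adjacent integers, independently and without bias. This gives $\eta Z=B+E$, where $E$ has independent centered entries bounded by $\eta$. Such a matrix has spectral norm at most $C\eta(\sqrt d+\sqrt k)$ with positive probability~\cite[Theorem~4.4.5]{Ver}. Fix such a realization.

The $j$-th singular value of $\eta Z$ is at most $\sqrt{\mu_j}+2C\sqrt{d/T}\le(1+2C)\sqrt{\mu_j}$ for $j\le k$, and $M$ has rank at most $k$. This proves the first claim. Next, $BB^\top\preceq M+2EE^\top$, so
\[
T\tr(G-M)_+\le2T\tr(EE^\top)+T\sum_{j>k}\mu_j\le2\sum_j\min\{d,T\mu_j\}\le3\Gamma_T(G).
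\]
Finally, column $j$ of $Z$ has squared norm at most $8T\mu_j+2d$. By concavity of the logarithm,
\[
\ln(1/\pi_{i,Z})\le(i+k+2)\ln2+d\sum_{j\le k}\ln\big(12+32T\mu_j/d\big),
\]
which gives the last claim because $T\mu_j/d>1$ for $j\le k$.
\end{proof}

The learner runs Algorithm~\ref{alg} for every candidate. It predicts with the average of their predictions, weighted by $\pi_{i,Z}\exp(-L_{i,Z}/2)$, where $L_{i,Z}$ is the square loss accumulated so far by that candidate.

\begin{theorem}[Regret with a Learned Matrix]\label{thm:learn}
Under Assumption~\ref{ass}, for every $T\ge1$ this learner satisfies
\[
\E R_T\le C\kappa^2\Big(\Psi_T(G)+d\ln\det\big(I+TG/d\big)\Big).
\]
\end{theorem}
\begin{proof}
The square loss on $[0,1]$ is $\frac12$-exp-concave. Hence, on every sequence, the learner's loss exceeds that of any candidate by at most $2\ln(1/\pi_{i,Z})$~\cite[Section~3.3]{CL}. Take the candidate of Lemma~\ref{lem:quant}, which does not depend on the data, and apply Theorem~\ref{thm:fixed} and~\eqref{eq:mono}.
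\end{proof}

\section{Matching lower bounds}\label{sec:lower}
In the lower bounds $P=\gamma$ and the labels are in $\{0,1\}$. Write $G_f=\E_\gamma[\nabla f\nabla f^\top]$. Among the locally Lipschitz functions $f:\R^d\to[0,1]$, let $\sF(M)$ contain those with $G_f\preceq M$. Let $\sF^*(M)\supseteq\sF(M)$ contain those for which the $j$-th eigenvalue of $G_f$ is at most $\lambda_j$ for every $j$. The first class fixes the directions, and the second fixes only the spectrum. Let $\sR_T(\sF)$ be the infimum over all learners of $\sup_{f_0\in\sF}\E R_T$.

\begin{theorem}[Minimax Regret]\label{thm:minimax}
For all $d,T\ge1$ and all $M\succeq0$ with $\tr M\le1$,
\[
\sR_T\big(\sF(M)\big)\asymp\Psi_T(M),\qquad
\sR_T\big(\sF^*(M)\big)\asymp\Psi_T(M)+\Gamma_T(M).
\]
\end{theorem}
For a larger trace, rescaling $M$ shows that the lower bounds lose at most a factor $\tr M$.

The proof uses two lemmas, proved in Appendix~\ref{app:lower}. Call a prior density $\varpi$ \emph{admissible} if $\sqrt\varpi$ is Lipschitz with compact support and, for all unit vectors $v$,
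\[
4\int(\partial_v\sqrt\varpi)^2\le18,\qquad\E_{\theta\sim\varpi}\ip{\theta,v}^2\le2 .
\]
The \emph{cube prior} $\prod_a\cos^2(\pi\theta_a/2)$, with all $\theta_a\in[-1,1]$, is admissible.

\begin{lemma}[Bayesian lower bound]\label{lem:bayes}
Let $(\varphi_a)$ be a finite orthonormal family in $L^2(\gamma)$, and let $b_a\ge0$. Assume that either (i) $\sum_ab_a\varphi_a^2\le\frac12$ everywhere, or (ii) $\E\varphi_a^4\le9$ for all $a$ and $\sum_ab_a\le\frac1{36}$. Put
\[
F_\theta=\sum_a\sqrt{b_a}\,\theta_a\varphi_a,\qquad f_\theta=\tfrac12+\tfrac14\sin F_\theta .
\]
If $\theta$ has an admissible prior and $f_0=f_\theta$, then every learner has $\E R_T\ge c\sum_a\ln(1+Tb_a)$.
\end{lemma}

\begin{lemma}[Spectral entropy is necessary]\label{lem:entropy}
If $\tr M\le1$ and $J(r)\ge1$, then $\sR_T(\sF(M))\ge c\min\{Tr,e^{H_M(r)}\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
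The upper bounds follow from Theorems~\ref{thm:fixed} and~\ref{thm:learn} and from~\eqref{eq:mono}.

\emph{The term $\Psi_T$.} Lemma~\ref{lem:bayes} with the single function $\varphi\equiv1$ and $b=1/36$ gives $\sR_T(\sF(M))\ge c(1+\ln T)$. If $J(r)=0$ then $H_M(r)=0$. Together with Lemma~\ref{lem:entropy}, this gives $\sR_T(\sF(M))\ge cS$, where $S=\sup_r\min\{Tr,e^{H_M(r)}\}\in[1,T]$. At $r=2S/T$ we must have $e^{H_M(r)}\le S$. Hence $\Psi_T(M)\le3S+\ln T$.

\emph{The term $\Gamma_T$.} We apply Lemma~\ref{lem:bayes} twice under condition (ii), using $G_{f_\theta}\preceq G_{F_\theta}$. First take $\varphi_a=x_a$, $b_a=\lambda_1/(36d)$ and the cube prior. Then $G_{F_\theta}$ has rank at most one and norm at most $\lambda_1$. So $\sR_T(\sF^*(M))\ge cd\ln(1+T\lambda_1/d)$.

Now let $d\ge2$ and $m=\lfloor d/2\rfloor$. For $j,l\le m$ take $\varphi_{jl}=x_jx_{m+l}$ and $b_{jl}=\lambda_{2j}/(36m)$, so that $\theta$ is an $m\times m$ matrix. A standard Gaussian matrix of this size has expected spectral norm at most $2\sqrt m$~\cite[Theorem~7.3.1]{Ver}. So the set $\Omega=\{\|\theta\|\le4\sqrt m\}$ has Gaussian measure at least $1/2$. Take the prior proportional to $\chi^2\gamma$, where $\chi=(1-\operatorname{dist}(\theta,\Omega))_+$ and the distance is Euclidean. It is at most $2\gamma$, and it is admissible because
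\[
4\int(\partial_v\sqrt\varpi)^2\le8\int\big(\partial_v\chi-\chi\ip{\theta,v}/2\big)^2d\gamma\le8\,(1+\tfrac12)^2=18 .
\]
On its support $\|\theta\|\le5\sqrt m$. Put $A_{jl}=\sqrt{b_{jl}}\,\theta_{jl}$. The matrix $G_{F_\theta}$ is block diagonal, with nonzero blocks $AA^\top$ and $A^\top A$. Its eigenvalues of index $2j-1$ and $2j$ both equal the squared $j$-th singular value of $A$, which is at most $25\lambda_{2j}/36$. Hence $f_\theta\in\sF^*(M)$, and
\[
\sR_T(\sF^*(M))\ge cd\sum_{j\le m}\ln(1+T\lambda_{2j}/d)\ge\frac{cd}2\sum_{j=2}^d\ln(1+T\lambda_j/d).
\]
Averaging the lower bounds obtained above completes the proof.
\end{proof}

\section{Learning the metric efficiently}\label{sec:sq}
The learner of Section~\ref{sec:learn} is not efficient. We now show that, in the statistical query model, this cannot be repaired.

A \emph{statistical query learner with budget $n$} does not see individual labels. It asks at most $n$ adaptively chosen queries $Q:\R^d\times\{0,1\}\to[0,1]$. An oracle answers each with some number within $1/n$ of $\E\,Q(X,Y)$. From the answers the learner builds the functions with which it predicts in rounds $1,\dots,T$. The usual proxy for efficiency is a budget polynomial in $T$. The hard instances come from the next lemma, proved in Appendix~\ref{app:sq}.

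\begin{lemma}[Hidden function with prescribed energies]\label{lem:hidden}
Let $m\ge1$ be an integer and let $(p_1,\dots,p_k)$ be a probability vector. There is a locally Lipschitz $F:\R^k\to[-2,2]$, even in each coordinate and orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $m$, such that $\E F^2\ge\frac14$ and $\E(\partial_jF)^2\le5400\,mp_j$ for all $j$.
\end{lemma}

\begin{theorem}[Efficient Learners Only Use the Trace]\label{thm:sq}
There is a universal $d_0$ such that the following holds for all $d\ge d_0$.
\begin{enumerate}
\item For $T\ge d$, a learner running in time $\mathrm{poly}(T)$ has $\E R_T\le C\kappa^2T\ln d/\ln T$ whenever Assumption~\ref{ass} holds and $\tr G\le1$.
\item Let $\tr M=1$ and $d\le n\le\exp(d^{1/4})$. For every $T$ and every statistical query learner with budget $n$, there are $f_0\in\sF^*(M)$ and an oracle such that $\E R_T\ge cT\ln d/\ln n$.
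\end{enumerate}
\end{theorem}
Part 1 is essentially known~\cite{BK,Jack}. We include it to show that part 2 is tight.

\begin{proof}
For part 1, run lines 4 and 5 of Algorithm~\ref{alg} with all polynomials of degree less than $m=1+\lfloor\ln T/(2\ln(d+1))\rfloor$. This space has dimension at most $(d+1)^{m-1}\le\sqrt T$. Lemma~\ref{lem:jackson} with unit weights and Lemma~\ref{lem:fw} give $\E R_T\le4\kappa^2T/m+4\sqrt T(1+\ln T)$.

For part 2, let $\hat f$ be the average of the learner's $T$ prediction functions. Norms and inner products of functions are in $L^2(\gamma)$. By convexity $\E R_T\ge T\,\E\|\hat f-f_0\|^2$, so it suffices to bound this risk from below. Let $k=\lfloor\sqrt d\rfloor$ and $\tau=\sum_{j\le k}\lambda_j$.

\emph{Case $\tau\ge1/2$.} Take $F$ from Lemma~\ref{lem:hidden} with $p_j=\lambda_j/\tau$ and $m=\lceil40\ln n/\ln d\rceil$. Let $\varepsilon^2=1/(10800m)$. For a $d\times k$ matrix $U$ with orthonormal columns, put $F_U(x)=F(U^\top x)$ and $f_U=\frac12+\varepsilon F_U$. Evenness makes $G_F$ diagonal, and $\varepsilon^2\E(\partial_jF)^2\le\lambda_j$. Hence $f_U\in\sF^*(M)$.

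Let $U,U'$ be independent and uniformly distributed. On Hermite components of degree $i$, the conditional expectation from $U'^\top X$ to $U^\top X$ acts as $(U^\top U')^{\otimes i}$. Therefore $|\ip{F_U,F_{U'}}|\le4\|U^\top U'\|^m$.

The norm $\|U^\top U'\|$ is at most twice the maximum of $|\ip{Ua,U'b}|$ over $a,b$ in a $\frac14$-net of the unit sphere of $\R^k$, and there is such a net with at most $9^k$ points. Each of these inner products exceeds $u$ in absolute value with probability at most $2e^{-du^2/2}$. So $\Pr(\|U^\top U'\|>8d^{-1/4})\le2e^{-3\sqrt d}$. Bounding the operator norm of $\E[F_U\otimes F_U]$ by its Hilbert--Schmidt norm, we get, for every fixed $g$ with $\|g\|\le1$,
\begin{equation}\label{eq:corr}
\E\ip{F_U,g}^2\le\big(\E\ip{F_U,F_{U'}}^2\big)^{1/2}
\le4\Big((64/\sqrt d)^m+2e^{-3\sqrt d}\Big)^{1/2}\le6n^{-5}.
\end{equation}

The oracle returns the expectation under $f_0\equiv\frac12$ whenever this is a valid answer, and the true expectation otherwise. Consider the run in which all answers are of the first kind. Its queries and its output $\hat f$ do not depend on $U$. The error of the answer to $Q$ is $\varepsilon\ip{F_U,Q(\cdot,1)-Q(\cdot,0)}$. By~\eqref{eq:corr} and Markov's inequality, with probability at least $1-6(n+1)n^{-3}\ge\frac12$ all these answers are valid and $|\ip{F_U,\hat f-\frac12}|\le1/n$. In that event
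\[
\|\hat f-f_U\|^2\ge\varepsilon^2/4-2\varepsilon/n\ge\varepsilon^2/8 .
\]
So for some $U$ the expected risk is at least $\varepsilon^2/16\ge c\ln d/\ln n$.

\emph{Case $\tau<1/2$.} Let $T'=n^5$ and $r=\ln d/(16\ln T')\le\frac14$. For $j>k$ we have $\lambda_j\le1/\sqrt d$, and so $q_j\le d^{-1/4}$ when $d_0$ is large. Also $\sum_{k<j\le J}\lambda_j\ge\frac14$. Hence
\[
H_M(r)\ge\sum_{k<j\le J}q_j\ln\frac1{q_j}\ge\frac{\ln d}{16r}=\ln T' .
\]
Since $H_M$ is nonincreasing, $\Psi_{T'}(M)\ge T'r$.

Let $\varepsilon_0$ be the worst expected risk of $\hat f$ over all $f_0\in\sF^*(M)$ and all oracles. An ordinary online learner can answer each query by averaging $n^3$ fresh examples, and then predict with $\hat f$. By Hoeffding's inequality its regret at horizon $T'$ is at most $n^4+T'(\varepsilon_0+2ne^{-2n})$. Theorem~\ref{thm:minimax} now gives $\varepsilon_0\ge cr-2/n\ge cr/2$.
\end{proof}

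\section{Conclusions and future work}
For every spectrum of the gradient outer product, we found the regret of a learner that is given the metric, of one that must learn it, and of one that must learn it from few statistical queries. Learning the metric costs only $d\ln\det(I+TG/d)$ in regret. For statistical query learners, however, the worst-case benefit of a decaying spectrum disappears entirely. Within that model, a guarantee for efficient metric learning in high dimension must use more about $f_0$ than the spectrum of $G$.

Our upper bounds use strong log-concavity, and we do not know whether they extend to all log-concave distributions with bounded covariance. It would also be interesting to derive Theorem~\ref{thm:sq} for all polynomial-time learners from a standard hardness assumption, and to treat adversarial labels.

\appendix

\section{Proofs from Section~\ref{sec:fixed}}\label{app:fixed}

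\begin{proof}[Proof of Lemma~\ref{lem:jackson}]
Let $W=\operatorname{diag}(w)$ and $\ip{a,b}_W=a^\top Wb$. For $X\sim\nu$ and $\tau>0$ put
\[
X^\tau=e^{-\tau W}X+(I-e^{-2\tau W})^{1/2}\xi .
\]
The associated semigroup $P_\tau$ has generator $L=\sum_jw_j(\partial_j^2-x_j\partial_j)$ and is reversible for $\gamma$. If $\varrho=d\nu/d\gamma$, the law $\nu_\tau$ of $X^\tau$ has density $P_\tau\varrho=e^{-V_\tau}$ with respect to $\gamma$. The function $V_\tau$ is convex, because marginals of log-concave functions are log-concave. For continuous $g$ of polynomial growth define
\[
g_\tau(y)=\E[g(X)\mid X^\tau=y]=\frac{P_\tau(g\varrho)(y)}{P_\tau\varrho(y)},\qquad
A_g(\tau)=\int g_\tau^2\,d\nu_\tau,\qquad
\sE_g(\tau)=\int|\nabla g_\tau|_W^2\,d\nu_\tau .
\]
Conditional moments of $X$ given $X^\tau=y$ grow polynomially in $y$, locally uniformly in $\tau>0$. Indeed, conditioning reweights $\nu$ by a decreasing function of a Mahalanobis distance from $X$ to $e^{\tau W}y$, which can only lower the moments of that distance. So all derivatives of $g_\tau$ and $V_\tau$ grow polynomially, which justifies the integrations by parts below. As $\tau\to0$ we have $g_\tau(X^\tau)\to g(X)$ in $L^2$, because $g(X^\tau)\to g(X)$ and the conditional expectation is the best predictor.

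\emph{Step 1: $A_g$ is convex and log-convex.} Let $L_1=L-\ip{\nabla V_\tau,\nabla\cdot}_W$ and $L_2=L-2\ip{\nabla V_\tau,\nabla\cdot}_W$. The quotient formula for $g_\tau$ gives $\partial_\tau g_\tau=L_2g_\tau$. The operator $L_1$ is symmetric for $\nu_\tau$, and $L+L_2=2L_1$. Hence, for time-dependent $u$,
\[
\frac{d}{d\tau}\int u\,d\nu_\tau=\int(\partial_\tau+L)u\,d\nu_\tau=\int(\partial_\tau-L_2)u\,d\nu_\tau .
\]
Taking $u=g_\tau^2$ gives $A_g'=-2\sE_g$. Write $v=W\nabla g_\tau$ and $B=\sum_{i,j}w_iw_j(\partial_{ij}g_\tau)^2+|v|^2$. For $b=1,2$ we have $\nabla L_bg_\tau=L_b\nabla g_\tau-v-b\,\nabla^2V_\tau\,v$. The case $b=2$ with $u=|\nabla g_\tau|_W^2$, and the case $b=1$ with an integration by parts, give respectively
\[
-\sE_g'=2\int\big(B+2v^\top\nabla^2V_\tau v\big)d\nu_\tau,\qquad
\int(L_1g_\tau)^2d\nu_\tau=\int\big(B+v^\top\nabla^2V_\tau v\big)d\nu_\tau .
\]
Since $V_\tau$ is convex, $A_g''\ge4\int(L_1g_\tau)^2d\nu_\tau\ge0$. Since $\sE_g=-\int g_\tau L_1g_\tau\,d\nu_\tau$, the Cauchy--Schwarz inequality gives $A_gA_g''\ge4\sE_g^2=(A_g')^2$.

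\emph{Step 2: decay at infinity.} Let $p$ be the $L^2(\nu)$ projection of $f$ onto the span in the statement, and let $g=f-p$. Then $\E[g(X)X^\alpha]=0$ whenever $\ip{\alpha,w}<D$. We may assume $g\ne0$. Then $A_g>0$, since Gaussian convolution is injective. In this step, implied constants may depend on everything except $\tau$ and $\alpha$.

Let $\beta=e^{-\tau W}(I-e^{-2\tau W})^{-1/2}$. Observing $X^\tau$ is equivalent to observing $\beta X+\xi$. In terms of Hermite polynomials, put
\[
K(x,z)=e^{\ip{\beta x,z}-|\beta x|^2/2}=\sum_\alpha\frac{(\beta x)^\alpha\,\mathrm{He}_\alpha(z)}{\alpha!}.
\]
Then
\[
A_g(\tau)=\int\frac{\E[g(X)K(X,z)]^2}{\E K(X,z)}\,d\gamma(z)
\le\big\|\E[g(X)K(X,\cdot)]\big\|_{L^4(\gamma)}^2\,\big\|1/\E K(X,\cdot)\big\|_{L^2(\gamma)} .
\]
The last factor stays bounded as $\tau\to\infty$, because $\E K(X,z)\ge\exp(\ip{\beta\E X,z}-\E|\beta X|^2/2)$. Since $\E e^{|X|^2/4}<\infty$, we have $|\E[g(X)X^\alpha]|=O(2^{|\alpha|}\sqrt{\alpha!})$. Hypercontractivity gives $\|\mathrm{He}_\alpha\|_{L^4(\gamma)}\le3^{|\alpha|/2}\sqrt{\alpha!}$. For large $\tau$ we have $\beta_{jj}\le2e^{-\tau w_j}$. So the $L^4$ norm is at most a constant times
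\[
\sum_{\ip{\alpha,w}\ge D}7^{|\alpha|}e^{-\tau\ip{\alpha,w}}
\le e^{-D(\tau-\tau_0)}\sum_\alpha7^{|\alpha|}e^{-\tau_0\ip{\alpha,w}}\qquad(\tau\ge\tau_0),
\]
and the last series converges when $\tau_0$ is large. Thus $A_g(\tau)=O(e^{-2D\tau})$. As $(\ln A_g)'$ is nondecreasing, it is at most $-2D$ everywhere. In other words, $\sE_g\ge DA_g$ for all $\tau>0$.

\emph{Step 3: duality.} Let $\sE=\sum_jw_j\E_\nu(\partial_jf)^2$, which we may assume finite. Given $X^\tau$, the law of $X$ satisfies the Brascamp--Lieb inequality with the matrix $(I-e^{-2\tau W})^{-1}$. Therefore
\[
A_f(0)-A_f(\tau)=\E\operatorname{Var}(f(X)\mid X^\tau)\le2\tau\sE .
\]
Convexity of $A_f$ then gives $\sE_f(\tau)\le\sE$ for all $\tau$. By Step 2, $\sqrt{\sE_g}\le\sE_g/\sqrt{DA_g}=-(\sqrt{A_g})'/\sqrt D$. Polarizing the identity $A'=-2\sE$, we obtain
\[
\E_\nu g^2=\E_\nu[fg]=2\int_0^\infty\!\!\int\ip{\nabla f_\tau,\nabla g_\tau}_W\,d\nu_\tau\,d\tau
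\le2\sqrt\sE\int_0^\infty\!\sqrt{\sE_g}\,d\tau\le2\sqrt{\sE/D}\,\sqrt{\E_\nu g^2}.
\]
This is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Let $m_j=q_j$ for $j\le s$ and $m_j=1$ otherwise. Let $\bar w_j=\min\{w_j,D\}$ for $j\le J$ and $\bar w_j=D$ otherwise. The monomials with $\ip{\alpha,\bar w}<D$ are exactly those indexed by $\Lambda$. Put $\omega_j=\bar w_j/(Dm_j)\in(0,1]$. Since $\lambda_j/m_j=ra_j$ for $j\le J$,
\[
\sum_j\omega_j\lambda_j\le\frac rD\sum_{j\le J}a_jw_j+\sum_{j>J}\lambda_j\le2r .
\]
As $G\preceq M+(G-M)_+$, it follows that $\sum_j\omega_jG_{jj}\le2r+\tr(G-M)_+$.

The second derivative of $u\mapsto-\ln\Pr(|u+\xi|\le\frac12)$ is one minus the variance of a variable in $[-\frac12,\frac12]$. It is thus at least $3/4$. Hence the law proportional to $\psi_z\nu$ is strongly log-concave in the coordinates $\sqrt{3m_j/4}\,x_j$. Lemma~\ref{lem:jackson} gives $p_z\in\operatorname{span}\{x^\alpha:\alpha\in\Lambda\}$ with
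\[
\int(f_0-p_z)^2\psi_z\,d\nu\le\frac{16}3\sum_j\omega_j\int(\partial_jf_0)^2\psi_z\,d\nu .
\]
Let $F=\sum_{z\in\sZ}\psi_zp_z$. By Jensen's inequality, $(f_0-F)^2\le\sum_{z\in\sZ}\psi_z(f_0-p_z)^2+\sum_{z\notin\sZ}\psi_z$.

The $\nu$-integral of the last sum is $\Pr(Z\notin\sZ)$, where $X\sim\nu$ and $Z_j$ is the integer nearest to $\sqrt{q_j}X_j+\xi_j$ for $j\le s$. Since $q_j\ge1$,
\[
\Big(\sum_{j\le s}Z_j^2/q_j\Big)^{1/2}\le|(X_1,\dots,X_s)|+|\xi|+\sqrt s/2 .
\]
The two norms on the right have means at most $1+\sqrt s$ and $\sqrt s$. By concentration, for $s\ge1$ the right side is at most $3.5\sqrt s+2\sqrt{2\ell}\le5\sqrt{s+\ell}$, except with probability $2e^{-\ell}\le2r$. Using $\nu\le\kappa P$, we get
\[
\E_\nu(f_0-F)^2\le\frac{16\kappa}3\big(2r+\tr(G-M)_+\big)+2r .
\]
Finally, use $P\le\kappa\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
If $J=0$ the dimension is $1$, so let $J\ge1$. For $s\ge1$, the unit cubes centered at points of $\sZ$ lie in the ellipsoid with semiaxes $5.5\sqrt{q_j(s+\ell)}$. The unit ball of $\R^s$ has volume at most $(2\pi e/s)^{s/2}$. Therefore
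\[
|\sZ|\le23^s(1+\ell/s)^{s/2}\prod_{j\le s}\sqrt{q_j}\le23^se^{\ell/\rho}\prod_{j\le s}\sqrt{\rho q_j},
\]
where we used $1+\ell/s\le\rho\,e^{\ell/(s\rho)}$. Also,
\[
|\Lambda|\le\sum_{\alpha\in\mathbb N^J}e^{D-\ip{\alpha,w}}=e^D\prod_{j\le J}(1+a_j)=\exp\sum_{j\le J}h(a_j).
\]
Since $h(1)=\ln4$ and $\ln y\le h(y)$, we get $\ln\dim\sV(r)\le H_M(r,\rho)+s\ln92$. This is at most $\ln N(r)$, because $s\le k(r)$.

For the second claim we may assume $J(Kr)\ge1$. Fix any $\rho\ge1$, and let $y_j=\min\{q_j,\sqrt{\rho q_j}\}$ at accuracy $r$. Passing from $r$ to $Kr$ divides each $y_j$ by at least $\sqrt K$, and increases neither $J$ nor $\ell$. Since $h'(y)\ge1/(1+y)$,
\[
H_M(r,\rho)-H_M(Kr,\rho)\ge\sum_{j\le J(r)}\Delta(y_j),\qquad\Delta(y)=\ln\frac{1+y}{1+y/\sqrt K}.
\]
The function $\Delta$ is increasing and concave with $\Delta(0)=0$, so it is subadditive. Also $\Delta(y)\ge\ln(\sqrt K/2)$ for $y\ge\sqrt{K-1}$.

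We bound the sum in two ways. First, $y_j\ge\sqrt K$ for $j\le k(Kr)$. Second, $J(Kr)\ge1$ implies $\sum_{j\le J(r)}q_j>K-1$, and so $\sum_{j\le J(r)}y_j\ge\sqrt{K-1}$ by subadditivity of $\min\{q,\sqrt q\}$. The sum is thus at least $\max\{k(Kr),1\}\ln(\sqrt K/2)$. Taking the infimum over $\rho$,
\[
N(Kr)\le e^{1+H_M(r)}\big(2e^5/\sqrt K\big)^{\max\{k(Kr),1\}} .
\]
The claim follows because $2e^5<300$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fw}]
Let $y=(y_1,\dots,y_t)$, $e=\Pi y-y$ and $p=\Pi_{tt}\in[0,1]$. Before clipping, the prediction minus $y_t$ equals $(1-p)e_t-p(2-p)y_t$. By convexity its square is at most $e_t^2+4p$, and clipping can only reduce it. By exchangeability the expected loss is at most $(\E|e|^2+4\dim\sV)/t$. For every $F\in\sV$ we have $\E|e|^2\le t\,\E(F(X)-Y)^2$. Now subtract $\E(f_0(X)-Y)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
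By Lemmas~\ref{lem:approx}--\ref{lem:fw} and the choice of $r_t$, the expected regret in round $t$ is at most $17\kappa^2(r_t+\tr(G-M)_+)$. Fix $r>0$ and let $R=Tr+e^{H_M(r)}\ge1$. For every $r'\ge300^2R/T$, Lemma~\ref{lem:dim} gives
\[
N(r')\le1+2e^6R\sqrt{r/r'}\le1+2e^6R^{3/2}(Tr')^{-1/2}.
\]
So for $t\le T$ we have $N(r')\le tr'$ whenever $r'\ge2/t+300^2R\,t^{-2/3}T^{-1/3}$. Hence $r_t$ is at most twice this threshold, and $\sum_{t\le T}r_t\le C(R+\ln T)$. Take the infimum over $r$.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:bayes}]
We use the van Trees argument~\cite{Gill}. Let $S=\sum_ab_a\varphi_a^2$. Then $\E[\varphi_a^2\mathbf 1\{S>\frac12\}]\le\frac12$ for every $a$. This is trivial under (i). Under (ii) the left side is at most $2\E[\varphi_a^2S]\le18\sum_{a'}b_{a'}$.

Fix $t$, the learner's random seed, and the value $x$ of $x_t$. For a vector $v$, let $\Sigma_v$ be the derivative, in direction $v$, of the joint log-density of $\theta$ and the first $t-1$ examples. Integration by parts in $\theta$ gives
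\[
\E\big[(\hat y_t-f_\theta(x))\Sigma_v\big]=\E\,\partial_vf_\theta(x)=\tfrac14\,\E[\cos F_\theta(x)]\sum_av_a\sqrt{b_a}\,\varphi_a(x).
\]
Since $f_\theta(1-f_\theta)\ge3/16$, one example has Fisher information at most $\frac13\sum_ab_av_a^2$ in direction $v$. So $\E\Sigma_v^2\le\sum_av_a^2(18+(t-1)b_a)$. If $S(x)\le\frac12$, then $\E\cos F_\theta(x)\ge1-\frac12\E F_\theta(x)^2\ge\frac12$. Choosing $v_a=\sqrt{b_a}\varphi_a(x)/(18+(t-1)b_a)$ and applying the Cauchy--Schwarz inequality, we get
\[
\E(\hat y_t-f_\theta(x))^2\ge\frac{\mathbf 1\{S(x)\le\frac12\}}{64}\sum_a\frac{b_a\varphi_a(x)^2}{18+(t-1)b_a}.
\]
Integrating over $x$ and summing over $t$ gives $\E R_T\ge\frac1{128}\sum_a\ln(1+Tb_a/18)$. Finally, $\ln(1+u/18)\ge\ln(1+u)/18$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
By rotation invariance we may take $M$ diagonal. Since $J\ge1$, we have $r<1$ and $\ell=\ln(1/r)$. Let $k$ be the number of indices with $q_j\ge1/64$. For $j\le k$ put
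\[
y_j=\min\big\{q_j,\sqrt{(1+\ell/k)q_j}\big\},\qquad n_j=\lceil8(1+y_j)\rceil .
\]
Take $\rho=1+\ell/k$, or $\rho\to\infty$ if $k=0$. Since $1+h(y_j)\le\ln n_j$, and $h(q)\le2q\ln(1/q)$ for $q<1/64$,
\begin{equation}\label{eq:Hupper}
H_M(r)\le\sum_{j\le k}\ln n_j+2\sum_{k<j\le J}q_j\ln\frac1{q_j}.
\end{equation}

\emph{Step 1: frequencies.} Let $\alpha\in\mathbb N^d$ have independent coordinates. For $j\le k$, $\alpha_j$ is uniform on $\{1,\dots,n_j\}$. For $j>k$, it is Bernoulli with mean $8q_j\le\sqrt{q_j}$. Let $p$ be the law of $\alpha$, and let
\[
\sA=\big\{\alpha\ne0:0<p(\alpha)\le e^{-H_M(r)}\big\}.
\]
We claim that $p(\sA)\ge1/2$. If $J\le k$ this is immediate from~\eqref{eq:Hupper}. Otherwise let $c_j=\ln(1/q_{\min\{j,J\}})\le c_J$ for $j>k$, and $Z=\sum_{j>k}c_j\alpha_j$. Minimality of $J$ gives $\sum_{j\ge J}q_j>1$, so $\E Z\ge8c_J$. Hence $\operatorname{Var}Z\le c_J\E Z\le(\E Z)^2/8$. By Chebyshev's inequality, $Z>\E Z/2$ with probability at least $1/2$. In that event $\alpha\ne0$ and
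\[
\ln\frac1{p(\alpha)}\ge\sum_{j\le k}\ln n_j+\frac Z2\ge\sum_{j\le k}\ln n_j+2\sum_{k<j\le J}q_jc_j\ge H_M(r).
\]

\emph{Step 2: orthonormal functions.} Call $j$ \emph{wide} if $j\le k$ and $\min\{q_j,\ell/k\}\ge4$. Let $\phi$ be the standard Gaussian density on $\R$. For wide $j$ put $\sigma_j^2=\frac12\min\{q_j,\ell/k\}$ and
\[
u_j(x)=\frac{|x|}{\sigma_j},\qquad
\beta_j(x)=\frac{\sin(\pi|x|/(2\sigma_j))}{\sqrt{2\sigma_j\phi(x)}}\,\mathbf 1\{|x|\le2\sigma_j\}.
\]
For all other $j$ put $\sigma_j=1$, $u_j(x)=\Pr(|\xi|\le|x|)$ and $\beta_j=1$. In both cases $|u_j'|\le1/\sigma_j$. Also, $\beta_j^2\phi$ is a probability density under which $u_j$ is uniform modulo $1$; for wide $j$ this follows from $\sin^2(\pi u/2)+\sin^2(\pi(u+1)/2)=1$. Hence the functions
\[
\varphi_\alpha(x)=\sqrt2\,\prod_j\beta_j(x_j)\,\cos\Big(2\pi\sum_j\alpha_ju_j(x_j)\Big),\qquad\alpha\in\sA,
\]
are orthonormal in $L^2(\gamma)$. Let $b_\alpha=c_0rp(\alpha)$, with a small universal $c_0\le1/4$. For wide $j$ we have $\beta_j^2\le e^{2\sigma_j^2}\le e^{\ell/k}$. So $\prod_j\beta_j^2\le1/r$, and condition (i) of Lemma~\ref{lem:bayes} holds. We use the cube prior.

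\emph{Step 3: the gradient outer product.} For $j\le k$ we have $y_j^2\le q_j(1+\min\{q_j,\ell/k\})\le5q_j\sigma_j^2$ and $q_j\ge1/64$. For $j>k$ we have $\E\alpha_j^2=8q_j$. So $\E\alpha_j^2\le Cq_j\sigma_j^2$ for all $j$.

Write $F_\theta=\Phi(u)\prod_j\beta_j$, where $\Phi$ is a trigonometric polynomial on the unit torus. Since $|\theta_\alpha|\le1$, we have $\int\Phi^2\le c_0r$ and $\int(\partial_j\Phi)^2\le4\pi^2c_0r\,\E\alpha_j^2$. For wide $j$,
\[
\beta_j'(x)=\pm\frac{\pi}{2\sigma_j}\tilde\beta_j(x)+\frac x2\,\beta_j(x),
\]
where $\tilde\beta_j$ is $\beta_j$ with the sine replaced by a cosine. Under the probability density $\tilde\beta_j^2\phi$, too, $u_j$ is uniform modulo $1$. Using $|x|\le2\sigma_j$ and $2\le\sigma_j^2\le q_j$ for wide $j$, we get
\[
\E(\partial_jF_\theta)^2\le3c_0r\left(\frac{4\pi^2\E\alpha_j^2}{\sigma_j^2}+\mathbf 1\{j\text{ wide}\}\Big(\frac{\pi^2}{4\sigma_j^2}+\sigma_j^2\Big)\right)\le Cc_0rq_j\le\lambda_j
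\]
when $c_0$ is small. The function $f_\theta$ is even in every coordinate, so $G_{f_\theta}$ is diagonal. Hence $f_\theta\in\sF(M)$.

\emph{Step 4: the regret.} By Lemma~\ref{lem:bayes}, the minimax regret is at least a constant times
\[
\sum_{\alpha\in\sA}\min\{1,c_0Trp(\alpha)\}\ge p(\sA)\min\{e^{H_M(r)},c_0Tr\}.
\]
Step 1 completes the proof.
\end{proof}

\section{Proofs from Section~\ref{sec:sq}}\label{app:sq}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
Norms are in $L^2(\gamma)$. Let $\Pi_m$ be the projection onto polynomials of degree less than $m$. The operator $\mathsf Ug(x)=\E\,g((x+\xi)/\sqrt2)$ multiplies the Hermite component of degree $n$ by $2^{-n/2}$.

\emph{Step 1: one coordinate.} For each $a\ge0$ we find an even $\vartheta_a:\R\to\R$ such that $(\vartheta_a')^2\le40a$ and $\|\mathsf Ue^{i\vartheta_a}\|^2\le e^{-a/2}$.

For $a\le1$ take $\vartheta_a(x)=2\pi\sqrt a\,\Pr(|\xi|\le|x|)$. The product formula for the sine gives $|\E e^{i\vartheta_a}|=\sin(\pi\sqrt a)/(\pi\sqrt a)\le1-a$. Hence $\|\mathsf Ue^{i\vartheta_a}\|^2\le\frac12(1+|\E e^{i\vartheta_a}|^2)\le1-a/2$.

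For $a>1$ take $\vartheta_a(x)=2\operatorname{dist}(3\sqrt a\,x,2\pi\mathbb Z)$. Then $e^{i\vartheta_a}$ is periodic, with mean zero over a period. Its Fourier series has frequencies $3\sqrt a\,n$ with $n\ne0$, and coefficients of modulus at most $1$. Hence $|\mathsf Ue^{i\vartheta_a}|\le\sum_{n\ne0}e^{-9an^2/4}\le e^{-a}$.

\emph{Step 2: a small low-degree part.} Let $a_j=15mp_j$. Let $F_0$ be the real or the imaginary part of $\prod_je^{i\vartheta_{a_j}(x_j)}$, whichever has $\|F_0\|^2\ge1/2$. Then $|F_0|\le1$, $\|\partial_jF_0\|^2\le600mp_j$, and
\[
\|\Pi_mF_0\|^2\le2^m\|\mathsf UF_0\|^2\le2^me^{-15m/2}\le9^{-m}/64 .
\]

\emph{Step 3: removing it.} Subtracting $\Pi_mF_0$ would destroy boundedness, so we subtract the sine of a polynomial instead. Let $\mathcal B$ be the set of polynomials $g$ of degree less than $m$ that are even in each coordinate and have $\|g\|\le3^{-m}/4$. Consider the map
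\[
g\mapsto\Pi_mF_0+\Pi_m(g-\sin g).
\]
Since $|1-\cos u|\le|u|$, H\"older's inequality and hypercontractivity give, for $g,\tilde g\in\mathcal B$,
\[
\|(g-\sin g)-(\tilde g-\sin\tilde g)\|\le3^m(\|g\|+\|\tilde g\|)\,\|g-\tilde g\|\le\tfrac12\|g-\tilde g\|.
\]
The image of $0$ has norm at most $3^{-m}/8$, and evenness is preserved. So the map is a contraction of $\mathcal B$ into itself, and has a fixed point $g$. Put $F=F_0-\sin g$. The fixed point equation says that $\Pi_mF=0$. Also, $|F|\le2$ and $\|F\|\ge2^{-1/2}-\frac1{12}\ge\frac12$.

It remains to bound the derivatives. Differentiate the fixed point equation and use $\partial_j\Pi_m=\Pi_{m-1}\partial_j$. This gives
\[
\|\partial_jg\|\le\|\partial_jF_0\|+\|g\,\partial_jg\|\le\|\partial_jF_0\|+\tfrac14\|\partial_jg\|.
\]
Hence $\|\partial_jF\|\le\|\partial_jF_0\|+\|\partial_jg\|\le3\|\partial_jF_0\|$, and $\E(\partial_jF)^2\le5400\,mp_j$.
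\end{proof}

\end{document}
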